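# Removing the Dimension from Hadamard Outlier Bounds through Channel Sorting and Sign Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Hadamard rotation spreads activation outliers before low-bit quantization, but in width $d$ the squared range it leaves can exceed the ideal value by a factor of order $\log d$. Searching over signs has been proposed as a substitute for learning the rotation, and we determine what such a search can achieve. In a fixed channel order, even exhaustive search can leave the logarithm intact. After the channels are sorted, the dimension disappears from the bound. For any $T$ vectors, a polynomial-time algorithm finds one permutation and one sign vector after which the Hadamard transform of each vector has largest entry $O(\sqrt{\log 2T})$ times its root mean square. Asymptotically, this is within half a bit of the worst-case guarantee of unrestricted rotations. For an arbitrary set of activations, we bound the range by its Rademacher width. For a single pattern with no dominant entry, we obtain the optimal factor $1+o(1)$, which contains Schmidt's theorem on the Patterson–Wiedemann conjecture. Combined with a closed-form scaling rule, the construction is within a constant factor of every scaled rotation on Gaussian activations with arbitrary mean and polynomial effective rank.

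## 1 Introduction

A per-token quantizer sets its step size by the largest entry of the token, so a few large channels reduce the precision of all the others. Rotation addresses this by spreading those channels over the whole width. QuaRot uses Hadamard rotations (Ashkboos et al., 2024), while SpinQuant learns rotations by gradient descent (Liu et al., 2025). A learned dense rotation is more flexible, but it is expensive wherever it must be applied during inference.

Narita and Sato (2026) split the error of a quantized layer into a part that weight compensation can reduce and an orthogonal residual that depends on the transformation. They bound the residual through the rotated peak of the persistent outliers and that of the remaining activations. They then keep the best of several random sign vectors, and report accuracy competitive with SpinQuant. However many vectors are sampled, their outlier bound keeps a factor $2\ln(2d)$, whereas a learned rotation can flatten a persistent pattern exactly. This leaves a basic question: can a Hadamard transform, adapted by discrete choices alone, do what a learned rotation does?

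We show that the answer depends on the order of the channels. With the order fixed, the logarithm is real. With the channels sorted by energy, suitable signs remove it for every input. The reason is that the first $2^j$ rows of the Sylvester matrix have only $2^j$ distinct columns. Heavy channels placed there face few constraints, so the signs can be chosen from coarse resolution to fine, with one variance budget shared by all resolutions.

The paper proves four things.

- **Signs alone are insufficient.** For outliers at typical positions, exhaustive sign search does not improve the leading term of the random-sign bound (Proposition 1).
- **Sorting and signs remove the dimension.** For $T$ arbitrary patterns, the factor $\log(dT)$ of randomized rotation becomes $\log T$. The signs are found in polynomial time and remain sub-Gaussian (Theorem 1). The result extends to arbitrary sets of activations (Theorem 2).
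- **The constant tends to one for a spread pattern.** Sorted Hadamard rotation then asymptotically matches the best orthogonal matrix (Theorem 3).
- **The gain survives channel scaling.** In a Gaussian model, the construction is within a constant of every scaled rotation, while the unsorted family can lose a factor $\log d$ (Theorem 4).

## 2 Related Work

**Randomized and calibrated Hadamard rotation.** Random signs flatten $T$ vectors up to a factor $O(\sqrt{\log(dT)})$ (Ailon and Chazelle, 2006), and an $r$-dimensional subspace up to $O(\sqrt r+\sqrt{\log d})$ (Tropp, 2011). Bounds of this kind underlie QuIP# (Tseng et al., 2024). Sanjeet et al. (2026) use permutations to balance mass across Hadamard blocks. Gim et al. (2026) flip output signs so that an asymmetric quantizer absorbs one dominant channel. The closest formulation to ours is that of Ye et al. (2026), who minimize the rotated peak of one vector over signed permutations. Their greedy method has no approximation guarantee. Theorem 1 gives a constant-factor approximation for their problem, and Theorem 3 determines its asymptotic value on spread vectors.

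**Discrepancy.** Spencer's theorem (1985) flattens a vector whose entries have comparable size. Applying it separately to each scale loses a factor $\sqrt{\log d}$, for example when $x_k=(k+1)^{-1/2}$. The recent constant bounds for the Komlós problem (see Akbas and Sra, 2026), applied directly, bound the rotated entries by $O(\|x\|_\infty)$, which is optimal only for inputs that are already flat. Our walk freezes constraints as in Lovett and Meka (2015), and uses the sub-isotropic steps of Bansal and Garg (2017) and Bansal (2019). The new ingredient is the organization of the constraints across resolutions.

**Flat functions and bases.** For unrestricted isometric embeddings of $T$ vectors, $\sqrt{\log T}$ is known to be the right order (Kashin and Szarek, 2003; Alon et al., 2006). Zakharov (2023) finds an unstructured orthonormal basis in every sufficiently large subset of the sphere. Schmidt (2019) proved that a constant vector of length $2^n$ can be flattened by signs up to $1+o(1)$, as conjectured by Patterson and Wiedemann (1983). Our proof of Theorem 3 borrows his plan of steering Gauss sums through field extensions and completing the signs by discrepancy.

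## 3 Problem Setting

We first define the range seen by the quantizer, and then the outlier model and the transformations.

### 3.1 Rotated Peaks

Let $d=2^n$, and index coordinates by $0,\dots,d-1$. For nonnegative integers $k,u$, put $w_k(u)=(-1)^{\langle k,u\rangle}$, using the inner product of binary digits. The normalized Hadamard matrix is $H=(w_k(u))_{k,u}/\sqrt d$. We use one structural fact throughout:

$$
\text{if } k<2^j,\text{ then } w_k(u)\text{ depends only on } u \bmod 2^j. \tag{1}
$$

For a row vector $x$ and an orthogonal matrix $Q$, define the **peak**

$$
M(x,Q)=\sqrt d\,\|xQ\|_\infty .
$$

A symmetric quantizer with largest integer $q_A$ uses the step $M(x,Q)/(q_A\sqrt d)$. Always $M(x,Q)\ge\|x\|_2$, and for a single vector some $Q$ attains equality. Halving the peak is worth about one bit.

The letters $C,c$ denote positive absolute constants that may change between occurrences.

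### 3.2 Persistent Outliers and Signed Permutations

Following Narita and Sato (2026), write a token as $x=\mu+g$. The persistent pattern $\mu$ is shared by all tokens, and $g$ is the regular component. They use transformations $\Lambda^{-1}DH$, where $\Lambda$ is positive diagonal and $D=\operatorname{diag}(\xi)$ with $\xi\in\{\pm1\}^d$. Their outlier quantity $\mathcal J_{\rm co}$ equals $M(\mu\Lambda^{-1},DH)^2/d$ per token.

We add a permutation matrix $\Pi$ and use $\Lambda^{-1}\Pi DH$. The weights $W$ become $W\Lambda\Pi DH$, so the layer output is unchanged. The permutation can be merged into the preceding feed-forward weights (Sanjeet et al., 2026) or into the transform kernel (Ye et al., 2026).

We also allow several patterns. This is needed when one rotation serves several layers or several kinds of token.

## 4 Peak Bounds for Sorted Hadamard Rotation

We begin with the obstruction in a fixed channel order. We then remove it, first for finitely many patterns and then for arbitrary sets, before turning to the sharp constant and to scaling.

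### 4.1 Limits of Sign Selection in a Fixed Order

**Proposition 1 (Exhaustive sign search).**

**Few outliers.** If the support of $x$ is affinely independent in $\mathbb F_2^n$, then $M(x,DH)=\|x\|_1$ for every $D$. A list of $N$ independent uniform positions is affinely independent with probability at least $1-2^{N-1}/d$.

**Many outliers.** Let $x$ have $N$ nonzero entries of equal magnitude on a uniformly random support. Suppose $N/\ln d\to\infty$ and $N/\sqrt d\to0$. Then, with probability tending to one,

$$
\min_D M(x,DH)^2\ \ge\ (2-o(1))\ln(d/N)\,\|x\|_2^2 .
$$

Appendix B.1 gives the proof.

For example, take eight outliers at random positions in width $4096$. With probability at least $31/32$, every sign vector produces fully constructive interference. When $N=d^{o(1)}$, the second statement shows that the term $2\ln(2d)$ of Narita and Sato is asymptotically exact, even if all $2^d$ sign vectors are tried.

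### 4.2 Dimension-Free Sign Selection after Sorting

**Theorem 1 (Dimension-free Hadamard rotation).** Let $x_1,\dots,x_T\in\mathbb R^d$ be nonzero, and let $p_t>0$ satisfy $\sum_tp_t\le1$. Let $\Pi$ sort the channels in decreasing order of

$$
s_k=\sum_t p_t\,x_{tk}^2/\|x_t\|_2^2 .
$$

For $\beta\in(1,2]$ and $\delta\in(0,1/2]$, a randomized algorithm produces $D=\operatorname{diag}(\xi)$ with the following properties.

**Given patterns.** With probability at least $1-\delta$, simultaneously for all $t$,

$$
M(x_t,\Pi DH)\le B_t\|x_t\|_2,\qquad
B_t=\sqrt{2\beta\ln\frac1{(\beta-1)\delta p_t^2}}+C .
$$

**All other vectors.** For every $\theta\in\mathbb R^d$,

$$
\mathbb E\exp\langle\theta,\xi\rangle\le\exp(\beta\|\theta\|_2^2/2). \tag{2}
$$

In particular, every fixed $x$ satisfies $\mathbb E\,M(x,\Pi DH)^2\le2\beta\ln(2ed)\,\|x\|_2^2$.

**Cost.** The expected number of steps is $O(d^4\delta^{-2}(\beta-1)^{-2})$. Each step uses polynomially many arithmetic operations and one semidefinite program of order at most $d$.

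The algorithm is in Appendix A, and Appendix B.2 completes the proof. As is customary for such walks, we work with exact real numbers and count a semidefinite solve as a polynomial-time operation.

Taking $T=1$ puts $\mathcal J_{\rm co}$ within an absolute constant of its minimum over all orthogonal matrices. No assumption is needed on the number, positions or levels of the outliers. By (2), the usual random-sign tail bounds for regular activations, weight rows and unseen tokens remain valid, with variance multiplied by $\beta$.

Taking $p_t=1/T$, $\delta=1/2$ and $\beta=1+1/\ln T$ gives

$$
\max_t\frac{M(x_t,\Pi DH)^2}{\|x_t\|_2^2}\le(4+o(1))\ln T
$$

as $T\to\infty$, uniformly in $d$. Unrestricted rotations can improve this guarantee by at most a factor of two.

**Proposition 2 (Lower bound for every rotation).** For $d\ge\ln^2T$, there are $T$ unit vectors such that every orthogonal $Q$ satisfies $\max_tM(x_t,Q)^2\ge(2-o(1))\ln T$.

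Appendix B.3 gives the proof, a standard covering argument. A factor of two in squared range is half a bit.

### 4.3 Arbitrary Sets of Activations

Outlier levels may vary between tokens, in which case no finite list describes them. For a nonempty bounded set $K\subset\mathbb R^d$, define the Rademacher width

$$
b(K)=\mathbb E\sup_{x\in K}|\langle x,\rho\rangle|,
$$

where $\rho$ is uniform on $\{\pm1\}^d$. This is the expected peak over $K$ of a *single* output coordinate of a randomized Hadamard transform.

**Theorem 2 (All coordinates at the cost of one).** For every nonempty bounded $K\subset\mathbb R^d$, there are $\Pi$ and $D$ such that

$$
\sup_{x\in K}M(x,\Pi DH)\le C\,b(K).
$$

In particular, for every norm on $\mathbb R^d$, the rows of the $\pm1$ Sylvester matrix can be permuted and signed so that each of its $d$ columns has norm at most $C\,\mathbb E\|\rho\|$.

Appendix B.4 gives the proof. It relies on the freedom to use unequal $p_t$ in Theorem 1.

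Consider an ellipsoid $K=\{zA:\|z\|_2\le1\}$. Here $b(K)\le\|A\|_F$. For every orthogonal $Q$, some column of $\sqrt d\,AQ$ has norm at least $\|A\|_F$. Thus **on every ellipsoid, a signed and permuted Hadamard transform is within an absolute constant of the best rotation**. For an $r$-dimensional subspace, this replaces the bound $O(\sqrt r+\sqrt{\log d})$ by the optimal $O(\sqrt r)$.

### 4.4 The Optimal Constant for $\mathcal J_{\rm co}$

The constant for one pattern cannot always be one. Any three positions are affinely independent, so three equal outliers lose a factor $\sqrt3$ under every signed permutation. Dominant entries are the only obstruction.

**Theorem 3 (Asymptotically perfect flattening).** For every $\varepsilon>0$ there is $\kappa>0$, independent of $d$, with the following property. If $\|x\|_\infty\le\kappa\|x\|_2$ and $\Pi$ sorts $x$ by decreasing magnitude, then some $D$ satisfies

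$$
M(x,\Pi DH)\le(1+\varepsilon)\|x\|_2 .
$$

Appendix B.5 gives the proof.

The levels may span any number of scales. The case $x=(1,\dots,1)$ is Schmidt's theorem. For the many-outlier patterns of Proposition 1, sorting lowers the best attainable squared peak from at least $(2-o(1))\ln(d/N)\|x\|_2^2$ to $(1+o(1))\|x\|_2^2$.

### 4.5 Comparing with Learned Scaling and Rotation

Let $x=\mu+g$, where $\mathbb Eg=0$ and $\mathbb Eg_k^2=\sigma_k^2>0$. Let $\omega_k>0$ be the Euclidean norm of column $k$ of $W$. Define

$$
\mathcal E(\Lambda,Q)=\|W\Lambda\|_F^2\;\mathbb E\,M(x\Lambda^{-1},Q)^2 .
$$

With independent subtractive dither and no clipping, the mean squared output error due to activation quantization is exactly $\mathcal E/(12q_A^2d)$. This is also an upper bound on the orthogonal residual, which is the squared norm of a projection of that error. Put

$$
a=\sum_k|\mu_k|\omega_k,\qquad b=\sum_k\sigma_k\omega_k .
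$$

**Theorem 4 (Scaled rotation bounds).**

**Sorted rotation.** Set $\lambda_k^4=(\mu_k^2+\sigma_k^2\ln 2d)/\omega_k^2$, and let $\Pi$ sort $\mu\Lambda^{-1}$ by magnitude. In expected polynomial time one can sample $D$ with

$$
\mathbb E_D\,\mathcal E(\Lambda,\Pi DH)\le C(a^2+b^2\ln 2d).
$$

**Learned rotation.** Suppose $g$ is Gaussian. Let $\Sigma_*$ be the covariance of $(g_k\sqrt{\omega_k/\sigma_k})_k$, and let $r=\operatorname{tr}\Sigma_*/\|\Sigma_*\|_2$ be its effective rank. Every positive diagonal $\Lambda$ and orthogonal $Q$ satisfy

$$
\mathcal E(\Lambda,Q)\ge c(a^2+b^2\ln 2r).
$$

**Unsorted rotation.** There are Gaussian layers with $r\ge\sqrt d$ for which $\inf_{\Lambda,D}\mathcal E(\Lambda,DH)$ is at least $c\ln d$ times the sorted bound.

Appendix B.6 gives the proof.

Whenever $r\ge d^{\Omega(1)}$, learning both the scaling and the rotation therefore gains at most a constant factor. The scaling rule modifies $L_2$ balancing by discounting persistent energy by $\ln 2d$, because sign selection flattens that energy more effectively than it flattens the regular component.

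## 5 Conclusion

The dimension factor in Hadamard outlier bounds can survive exhaustive sign search in a fixed channel order, and it vanishes once the order may be chosen. A single Hadamard transform then matches unrestricted rotations up to constants on persistent patterns and ellipsoids, and asymptotically exactly on a spread pattern.

These results are theoretical, and we report no experiments. The constants in Theorem 1 are not shown to beat random signs at current model widths. Theorem 3 gives neither a useful numerical value of $\kappa$ nor an efficient construction of its number-theoretic ingredient. The gap between $2\ln T$ and $4\ln T$ remains open.

## A A Coarse-to-Fine Walk for Sign Selection

This appendix proves the statement on which all our upper bounds rest.

**Proposition 3 (Signs under a decreasing envelope).** Let $a_1,\dots,a_T$ be unit vectors in $\mathbb R^d$, and let $p_t>0$. Suppose

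$$
\sum_tp_t\le1,\qquad s_0\ge\dots\ge s_{d-1},\qquad \sum_ks_k\le1,\qquad p_ta_{tk}^2\le s_k\ \text{ for all }t,k.
$$

For $\beta,\delta$ as in Theorem 1, and at the cost stated there, one can sample signs $\xi$ that satisfy (2) and, with probability at least $1-\delta$,

$$
\Big|\sum_k\xi_ka_{tk}w_k(u)\Big|\le B_t\qquad\text{for all }t,u .
$$

Fix the parameters

$$
\alpha=\frac{1+\beta}2,\quad
\eta=1-\frac1\alpha,\quad
\zeta=\frac{\beta-1}{20},\quad
\tau=\frac\delta d,\quad
\gamma=\frac{\zeta\tau}{\sqrt d}.
$$

They satisfy $(\beta-1)/3\le\eta\le1/3$ and $(1+\zeta)\alpha\le(1-\zeta)^2\beta$.

### A.1 Single Steps

The first lemma is a form of the sub-isotropic covariance lemma of Bansal and Garg (2017).

**Lemma 1.** If a subspace $V\subset\mathbb R^N$ has dimension at least $N/\alpha$, there is $U\succeq0$ with trace one, range in $V$, and $U\preceq\alpha\operatorname{diag}U$.

*Proof.* Suppose not. Apply the minimax theorem to $\langle G,U-\alpha\operatorname{diag}U\rangle$, with $G\succeq0$ of trace one. It gives a $G$ such that $v^\top Gv>\alpha\sum_kG_{kk}v_k^2$ for all unit $v\in V$. By compactness, $v^\top Gv>\alpha v^\top Ev$ for these $v$, where $E=\operatorname{diag}G+\epsilon I$ and $\epsilon>0$ is small. Then $E^{-1/2}GE^{-1/2}$ is positive semidefinite, has trace at most $N$, and has at least $\dim V$ eigenvalues greater than $\alpha$. This is impossible. ∎

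Call coordinate $k$ of $y\in[-1,1]^d$ *alive* if $|y_k|<1-\tau$. A random step $\Delta$ is *admissible* if, given the past:

- it has a symmetric distribution and is supported on alive coordinates;
- $\|\Delta\|_2=\gamma$;
- its covariance is at most $\alpha$ times its diagonal in the semidefinite order.

Lemma 1 supplies such steps. Choose a unit eigenvector $v$ of $U$ with probability equal to its eigenvalue, and take $\Delta=\pm\gamma v$ with a fair sign. Since $\gamma<\tau$, admissible steps stay in the cube.

**Lemma 2.** A walk that starts at zero and takes admissible steps until it stops takes at most $d/\gamma^2$ steps in expectation. For stopping times $\sigma\le\sigma'$, and $\theta$ determined by the history $\mathcal F_\sigma$,

$$
\mathbb E\big[e^{\langle\theta,\,y^{\sigma'}-y^{\sigma}\rangle}\mid\mathcal F_\sigma\big]\le e^{\beta\|\theta\|_2^2/2}. \tag{3}
$$

If the final point $y$ is rounded to independent signs with means $y_k$, those signs satisfy (2).

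*Proof.* Each step raises $\|y\|_2^2\le d$ by $\gamma^2$ in conditional expectation, which gives the first claim.

Define

$$
\phi(y)=\prod_k(\cosh\beta\theta_k+y_k\sinh\beta\theta_k)^{1/\beta}.
$$

Each bracket is the moment generating function of a sign with mean $y_k$. Jensen's inequality and Hoeffding's lemma give

$$
e^{\langle\theta,y\rangle}\le\phi(y)\le e^{\langle\theta,y\rangle+\beta\|\theta\|_2^2/2}. \tag{4}
$$

We show that $\phi$ is a supermartingale along the walk. A step multiplies it by $\prod_k(1+z_k)^{1/\beta}$, where

$$
z_k=\frac{\tanh\beta\theta_k}{1+y_k\tanh\beta\theta_k}\,\Delta_k .
$$

Only alive coordinates move, so $\sum_k|z_k|\le\|\Delta\|_1/\tau\le\zeta$. Hence $\ln(1+z_k)\le z_k-(1-\zeta)z_k^2/2$. Put

$$
X=\frac{(\sum_kz_k)^2}{2\beta^2},\qquad Y=\frac{(1-\zeta)\sum_kz_k^2}{2\beta}.
$$

Both lie in $[0,\zeta]$. Averaged over $\pm\Delta$, the multiplier is at most

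$$
\cosh\Big(\sum_kz_k/\beta\Big)e^{-Y}\le e^{X-Y}\le1+(1+\zeta)X-(1-\zeta)Y .
$$

Admissibility gives $\mathbb E(\sum_kz_k)^2\le\alpha\,\mathbb E\sum_kz_k^2$. Since $(1+\zeta)\alpha\le(1-\zeta)^2\beta$, the expected multiplier is at most one.

The function $\phi$ is bounded on the cube, so optional stopping and (4) give (3). It is also concave in each coordinate, so independent rounding does not increase its expectation. Together with (4), this gives (2). ∎

### A.2 The Walk

**Blocks and stages.** Split the coordinates into blocks $I_0=\{0\}$ and $I_j=\{2^{j-1},\dots,2^j-1\}$ for $1\le j\le n$. The walk starts at zero and processes the blocks in increasing order. It leaves a block when that block has no alive coordinate.

While the walk is in block $j$, let $A$ be the set of alive coordinates in $I_j$. The current *stage* is the integer $i\ge0$ with

$$
2^{j-i-1}<|A|\le2^{j-i}.
$$

**Counters.** Let $\ell_t=\ln(1/(\eta\delta p_t^2))>1$, and choose the integer $h_t$ with

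$$
\ell_t/p_t\le2^{h_t}<2\ell_t/p_t .
$$

Pattern $t$ has one counter $(t,i)$ for each $i\ge h_t$. Counter $(t,h_t)$ collects the steps of all stages at most $h_t$. For $i>h_t$, counter $(t,i)$ collects the steps of stage $i$. **Counters are never reset between blocks.** The value of a counter is

$$
S_{t,i}(u)=\sum_{\Delta\text{ collected}}\ \sum_k\Delta_ka_{tk}w_k(u).
$$

Its variance budget $v_{t,i}$ and threshold $b_{t,i}$ are given by

$$
v_{t,h_t}=1,\qquad v_{t,i}=\frac{2^{2-i}}{p_t}\ \ (i>h_t),\qquad
b_{t,i}^2=2\beta v_{t,i}\ln\frac{2^{2i-h_t+4}}{\eta\delta p_t}.
$$

Call $(t,i,u)$ *blocked* if $|S_{t,i}(u)|\ge b_{t,i}$.

**A step.** In block $j$ and stage $i$, list the blocked triples $(t,\max(i,h_t),u)$ with $0\le u<2^j$.

1. If there are more than $\eta|A|$ of them, abort the walk.
2. Otherwise let $V\subset\mathbb R^A$ be the subspace orthogonal to the corresponding vectors $(a_{tk}w_k(u))_{k\in A}$. Then $\dim V\ge|A|/\alpha$. Take an admissible step in $V$, using Lemma 1.

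When the walk finishes or aborts, round $y$ to independent signs $\xi$ with mean $y$.

### A.3 Proof of Proposition 3

Lemma 2 gives (2) and the bound on the number of steps.

**Blocked values never change.** In block $j$, only coordinates below $2^j$ have moved. By (1), every counter depends only on $u\bmod2^j$. The listed constraints therefore protect all blocked triples of the counters that collect the current step. A blocked triple stays blocked, and $|S_{t,i}(u)|\le b_{t,i}+\gamma$ at all times.

**Each counter is sub-Gaussian.** For $j\ge2$, monotonicity gives $2^j\max_{I_j}s_k\le4\sum_{k\in I_{j-1}}s_k$. The blocks $j=0,1$ contribute $s_0+2s_1\le3s_0$. Thus

$$
\sum_{j=0}^n2^j\max_{k\in I_j}s_k\le4. \tag{5}
$$

Within one block, the steps collected by a given counter form an interval between two stopping times. Apply (3) to this interval, with $\theta_k=\lambda a_{tk}w_k(u)$ on the coordinates of the block that are alive at its start, and $\theta_k=0$ elsewhere. Use $\theta=0$ if the interval is empty.

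For $i=h_t$, we have $\|\theta\|_2^2\le\lambda^2\sum_{k\in I_j}a_{tk}^2$. For $i>h_t$, we have $\|\theta\|_2^2\le\lambda^22^{j-i}\max_{I_j}s_k/p_t$. These bounds are deterministic. They sum over $j$ to at most $\lambda^2v_{t,i}$, by $\|a_t\|_2=1$ in the first case and by (5) in the second.

Conditioning on the blocks in turn, the final value of the counter satisfies $\mathbb Ee^{\lambda S_{t,i}(u)}\le e^{\beta\lambda^2v_{t,i}/2}$ for all real $\lambda$. Consequently,

$$
\Pr[(t,i,u)\text{ is blocked at the end}]\le2e^{-b_{t,i}^2/(2\beta v_{t,i})}=\eta\delta p_t\,2^{h_t-2i-3}. \tag{6}
$$

**The walk rarely aborts.** Let $F_{t,i}$ be the fraction of $u\in\{0,\dots,d-1\}$ for which $(t,i,u)$ is blocked at the end. Put $Z=\sum_t\sum_{i\ge h_t}2^{i+1}F_{t,i}$. By (6), $\mathbb EZ\le\eta\delta/2$.

An abort in block $j$ and stage $i$ implies

$$
2^j\sum_tF_{t,\max(i,h_t)}>\eta|A|>\eta\,2^{j-i-1},
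$$

and hence $Z>\eta$. The factor $2^j$ cancels, so this one event covers every block. By Markov's inequality, an abort has probability at most $\delta/2$.

**The thresholds are summable.** The choice of $h_t$ gives $b_{t,h_t}^2\le2\beta(\ell_t+\ln(32\ell_t))$. Therefore $b_{t,h_t}\le\sqrt{2\beta\ell_t}+C$. For $r\ge1$,

$$
b_{t,h_t+r}^2\le2\beta\,\frac{2^{2-r}}{\ell_t}\big(\ell_t+\ln(32\ell_t)+r\ln4\big)\le C\,r\,2^{-r}.
$$

Each step is collected by exactly one counter of pattern $t$. At most $n+1$ of these counters are used, and $(n+1)\gamma\le1$. Hence

$$
\Big|\sum_ky_ka_{tk}w_k(u)\Big|\le\sqrt{2\beta\ell_t}+C .
$$

**Final rounding.** If there is no abort, every $|y_k|\ge1-\tau$. With probability at least $1-d\tau/2=1-\delta/2$, every coordinate is rounded to its nearest sign. This changes each sum by at most $\tau\sqrt d\le1$. Since $\eta\ge(\beta-1)/3$, the bound $B_t$ follows. ∎

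## B Proofs for Section 4

### B.1 Proof of Proposition 1

**Few outliers.** If $k_1,\dots,k_N$ are affinely independent, the signs $w_{k_i}(u)w_{k_1}(u)$ for $i\ge2$ can be prescribed arbitrarily by choosing $u$. Some $u$ therefore gives all the terms $\xi_{k_i}x_{k_i}w_{k_i}(u)$ the same sign.

A uniform point lies in the affine span of $i$ given points with probability at most $2^{i-1}/d$. Summing over $i<N$ gives the probability bound.

**Many outliers.** We use the doubling argument for the covering radius of linear codes (Cohen, 1983; Blinovsky, 1987). We may draw the positions independently, since they are distinct with probability $1-o(1)$. Their binary digits give $n$ independent uniform elements $g_1,\dots,g_n$ of the group $\{\pm1\}^N$. Let $\Gamma_l$ be the subgroup generated by the first $l$ of them. The vectors $(w_{k_i}(u))_i$ are exactly the elements of $\Gamma_n$.

Fix $\varepsilon\in(0,1)$, put $h^2=2(1-\varepsilon)\ln(d/N)$, and let

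$$
G=\Big\{z\in\{\pm1\}^N:\sum_iz_i\ge h\sqrt N\Big\}.
$$

Since $h\to\infty$ and $h^2=o(N)$, the binomial tail estimate shows that $G$ has density $\pi=(d/N)^{-(1-\varepsilon)+o(1)}$. Let $f_l$ be the density of the complement of $\Gamma_lG$. It suffices to prove $f_n=0$, because every sign vector then has inner product at least $h\sqrt N$ with an element of $\Gamma_n$.

The $2^l-1$ nonempty products of $g_1,\dots,g_l$ are uniform and pairwise independent. Chebyshev's inequality gives $\mathbb Ef_l\le1/((2^l-1)\pi)$. This tends to zero at $l_0=n-\lceil\log_2N\rceil-1$.

Each further generator intersects the uncovered set with a uniform translate of itself, so $\mathbb E[f_{l+1}\mid g_1,\dots,g_l]=f_l^2$. Fix $\delta\in(0,1)$. By Markov's inequality, with probability at least $1-\delta-o(1)$,

$$
f_{l_0}\le\delta/8,\qquad f_{l_0+i+1}\le2^{i+1}f_{l_0+i}^2/\delta\quad(0\le i<n-l_0).
$$

On this event, $e_i=2^{i+2}f_{l_0+i}/\delta$ satisfies $e_0\le1/2$ and $e_{i+1}\le e_i^2$. Hence $f_n\le2^{-2N}$, which forces $f_n=0$. Both $\varepsilon$ and $\delta$ were arbitrary. ∎

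### B.2 Proof of Theorem 1

Apply Proposition 3 to $a_t=x_t\Pi/\|x_t\|_2$ and the sorted scores $s_k$.

For a fixed unit vector $x$, inequality (2) and a union bound give $\Pr[M(x,\Pi DH)^2>z]\le2d\,e^{-z/(2\beta)}$. Integrating the minimum of this bound and one gives $2\beta\ln(2ed)$. ∎

### B.3 Proof of Proposition 2

Let $r=\lceil\ln^2T\rceil$, fix $\varepsilon\in(0,1)$, and put $h=(1-\varepsilon)\sqrt{2\ln T/r}$. Draw $x_1,\dots,x_T$ independently from the unit sphere of the first $r$ coordinates.

For a fixed unit $z\in\mathbb R^r$, the inner product $\langle x_t,z\rangle$ has density at least $\frac12(1-s^2)^{(r-3)/2}$ at $s$. Integrating over $[h,h+1/r]$ gives

$$
\Pr[\langle x_t,z\rangle\ge h]\ge T^{-(1-\varepsilon)^2-o(1)}.
$$

For large $T$, the probability that no $x_t$ lies in this cap is at most $e^{-T^\varepsilon}$. Take a union bound over a $(1/r)$-net of size at most $(3r)^r$. For some choice of the $x_t$, every unit $z$ then has $\max_t\langle x_t,z\rangle\ge h-1/r$.

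For any orthogonal $Q$, the first $r$ rows of $\sqrt d\,Q$ have a column of norm at least $\sqrt r$. Thus $\max_tM(x_t,Q)\ge\sqrt r\,(h-1/r)$. Let $\varepsilon\to0$. ∎

### B.4 Proof of Theorem 2

We use two published results. In both, $g$ is a standard Gaussian vector.

- **Bednorz and Latała (2014).** There is a decomposition $K\subset K_1+K_2$ with $\sup_{x\in K_1}\|x\|_1\le Cb(K)$ and $\mathbb E\sup_{x\in K_2}\langle g,x\rangle\le Cb(K)$.
- **Talagrand (1987).** A bounded set $K_2$ lies in the closed absolutely convex hull of vectors $z_1,z_2,\dots$ with $\|z_t\|_2\sqrt{\ln(t+1)}\le C\,\mathbb E\sup_{x\in K_2}|\langle g,x\rangle|$.

Discard the points of $K_2$ outside $K-K_1$. Khintchine's inequality bounds the Euclidean radius of $K$ by $Cb(K)$, so the same holds for $K_2$. For any $x_0\in K_2$,

$$
\mathbb E\sup_{K_2}|\langle g,x\rangle|\le\|x_0\|_2+2\,\mathbb E\sup_{K_2}\langle g,x\rangle\le Cb(K).
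$$

Apply Theorem 1 to the nonzero vectors among $z_1,\dots,z_T$, with $p_t=1/(2t^2)$, $\beta=2$ and $\delta=1/2$. It gives a signed permutation with

$$
M(z_t,\Pi DH)\le C\sqrt{\ln(t+1)}\,\|z_t\|_2\le Cb(K)\qquad(t\le T).
$$

There are finitely many signed permutations, so one of them works for all $t$. The map $x\mapsto M(x,\Pi DH)$ is a norm, so the bound extends to $K_2$. On $K_1$, use $M(x,\Pi DH)\le\|x\|_1$. The triangle inequality proves the first claim.

For the second claim, take $K$ to be the unit ball of the dual norm. ∎

### B.5 Proof of Theorem 3

We first construct fractional signs that flatten runs of nearly equal entries onto disjoint sets of output coordinates. Proposition 3 then rounds them at a cost independent of the number of scales. The rounding step uses the digit-by-digit method of Lovász, Spencer and Vesztergombi (1986).

**Lemma 3 (Rounding).** Let $x$ be a nonnegative, nonincreasing unit vector. Let $y\in[-1,1]^d$ have *defect* $\sum_kx_k^2(1-|y_k|)\le e$. Then some signs $\xi$ satisfy

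$$
\Big\|\sum_k(\xi_k-y_k)x_kw_k\Big\|_\infty\le Ce^{1/3}.
$$

*Proof.* Let $S$ be a set of coordinates with energy $p=\sum_{k\in S}x_k^2>0$. Apply Proposition 3 with $T=1$, $a_1=x\mathbf 1_S/\sqrt p$, $p_1=p$ and $s_k=x_k^2$. It gives signs $\rho$ with

$$
\Big\|\sum_{k\in S}\rho_kx_kw_k\Big\|_\infty\le C\sqrt{p\ln(2/p)}\le Cp^{1/3}. \tag{7}
$$

If $p=0$, any signs satisfy the last bound.

By a limiting argument, we may assume that the entries of $y$ are multiples of $2^{-J}$. For $i=J,\dots,1$, let $S$ be the set where $2^iy_k$ is odd. On $S$ we have $1-|y_k|\ge2^{-i}$, so its energy is at most $2^ie$.

Add either $2^{-i}\rho$ or $-2^{-i}\rho$ to $y$ on $S$, with $\rho$ from (7). No entry crosses zero or leaves $[-1,1]$. The two choices therefore change the defect by opposite amounts, and we take one that does not increase it. All entries are now multiples of $2^{1-i}$.

At the end, $y\in\{0,\pm1\}^d$ and its zeros have energy at most $e$. Sign them using (7). The total error is at most $\sum_{i\ge0}C2^{-i}(2^ie)^{1/3}\le Ce^{1/3}$. ∎

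For a function $f$ on $\{0,\dots,R-1\}$, write $\widehat f(u)=\sum_kf(k)w_k(u)$.

**Lemma 4 (Nearly disjoint spectra).** Let $m\equiv7\pmod8$ be prime. For every sufficiently large power $R$ of $4$, there are functions $f_0,\dots,f_{m-1}:\{0,\dots,R-1\}\to\{0,\pm1\}$, each with at most $2R/m$ zeros, such that for all signs $\rho_c$ and all $u$,

$$
\Big|\sum_c\rho_c\widehat f_c(u)\Big|\le\sqrt{mR}\,\Big(1+\frac{|\sum_c\rho_c|+1}m\Big). \tag{8}
$$

*Proof.* It suffices to find one such $R$. Indeed, tensoring every $f_c$ with $(1,1,1,-1)$ replaces $R$ by $4R$ and multiplies all the transforms by a common factor $\pm2$.

Let $\zeta=e^{2\pi i/m}$, let $\nu$ be the order of $2$ modulo $m$, and put $q=2^\nu$. Fix a character $\chi$ of $\mathbb F_q^\times$ of order $m$. For $a\not\equiv0\pmod m$, let

$$
G_a=\sum_{z\ne0}\chi(z)^a(-1)^{\operatorname{Tr}z}\in\mathbb Z[\zeta].
$$

We use four classical facts (Ireland and Rosen, 1990, Chapters 11 and 14; Washington, 1997, Chapters 4 and 6).

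1. We have $|G_a|^2=q$, $G_{2a}=G_a$ and $G_{-a}=\overline{G_a}$. The automorphism $\zeta\mapsto\zeta^b$ sends $G_a$ to $G_{ab}$.
2. *Stickelberger.* For a suitable prime of $\mathbb Z[\zeta]$ above $2$, the valuation $v$ satisfies $v(2)=1$ and $v(G_a)=\sum_{j=0}^{\nu-1}\{2^ja/m\}$. Braces denote the fractional part.
3. *Davenport–Hasse.* Composing $\chi$ with the norm from $\mathbb F_{q^{2s}}$ gives a character $\chi'$ of order $m$ with Gauss sums $G'_a=-G_a^{2s}$.
4. For every odd Dirichlet character $\psi$ modulo $m$, the number $B_\psi=\sum_{b\ne0}\psi(b)(\{b/m\}-\frac12)$ is nonzero.

**Steering the Gauss sums.** Let $A$ be the group of nonzero squares modulo $m$. It contains $2$ and does not contain $-1$. Choose representatives $A_0$ for $A/\langle2\rangle$. We claim that the unimodular numbers $G_a^2/q$, for $a\in A_0$, are multiplicatively independent.

Suppose $\prod_{a\in A_0}(G_a^2/q)^{n_a}=1$ for integers $n_a$. Extend $n_a$ to $A$ by $n_{2a}=n_a$. Applying $\zeta\mapsto\zeta^b$ and taking valuations gives

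$$
\sum_{a\in A}n_a\big(\{ab/m\}-\tfrac12\big)=0\qquad(b\ne0).
$$

Multiply by $\psi(b)$, for $\psi$ odd, and sum over $b$. This gives $B_\psi\sum_{a\in A}n_a\overline{\psi(a)}=0$. Every character of $A$ extends to an odd character modulo $m$. By Fact 4, all Fourier coefficients of $(n_a)$ on $A$ vanish, which proves the claim.

By Kronecker's theorem, some $s\ge1$ puts $(G_a^2/q)^s$ within $m^{-2}$ of $-i$ for every $a\in A_0$. Set $R=q^{2s}$. Facts 1 and 3 give

$$
\Big|\frac{G'_a}{\sqrt R}-i\Big(\frac am\Big)\Big|\le m^{-2}\qquad(a\ne0), \tag{9}
$$

where $\big(\frac\cdot m\big)$ is the Legendre symbol.

**The functions.** Write $\chi'(z)=\zeta^{\operatorname{ind}z}$ on $\mathbb F_R^\times$. Define

$$
f_c(z)=\Big(\frac{c+\operatorname{ind}z}m\Big),\qquad f_c(0)=0 .
$$

Each $f_c$ has $1+(R-1)/m\le2R/m$ zeros. Express $z$ in a basis of $\mathbb F_R$ over $\mathbb F_2$, and $u$ in the trace-dual basis, so that $(-1)^{\operatorname{Tr}(uz)}=w_z(u)$.

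We have $\widehat f_c(0)=0$. For $u\ne0$, use the expansion $\big(\frac jm\big)=(i\sqrt m)^{-1}\sum_a\big(\frac am\big)\zeta^{aj}$ together with (9):

$$
\widehat f_c(u)=\frac1{i\sqrt m}\sum_{a\ne0}\Big(\frac am\Big)\zeta^{a(c-\operatorname{ind}u)}G'_a
=\sqrt{mR}\,\Big(\mathbf 1[c=\operatorname{ind}u]-\frac1m+e_c(u)\Big),
$$

where $|e_c(u)|\le m^{-2}$. Summing against $\rho_c$ gives (8). ∎

**Lemma 5 (Flat intervals of every length).** For $\varepsilon\in(0,1)$ there is $N_0$ with the following property. On every interval of $N\ge N_0$ nonnegative integers, there are coefficients $z_h\in\{0,\pm1\}$, with at most $\varepsilon N$ zeros, such that $\|\sum_hz_hw_h\|_\infty\le(1+\varepsilon)\sqrt N$.

*Proof.* Fix a large $m_0$, depending on $\varepsilon$. For large $N$, choose a power $R$ of $4$ with $m_0\le N/R<4m_0$. By the prime number theorem in arithmetic progressions, there is a prime $m\equiv7\pmod8$ with

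$$
(1-\varepsilon/2)N/R\le m\le N/R-1 .
$$

Only finitely many primes can occur, so Lemma 4 applies once $N\ge N_0$.

The interval contains $m$ consecutive aligned blocks $\{R(h_0+c)+k:0\le k<R\}$, for $0\le c<m$. The indices $h_0+c$ lie in two aligned dyadic intervals of length less than $2m$. As $v$ varies, the vector $(w_{h_0+c}(v))_c$ therefore takes at most $8m$ values. Hoeffding's inequality and a union bound give signs $r_c$ with

$$
\Big|\sum_cr_cw_{h_0+c}(v)\Big|\le C\sqrt{m\ln m}\qquad\text{for all }v.
$$

Set $z_{R(h_0+c)+k}=r_cf_c(k)$, and $z=0$ elsewhere. Then

$$
\sum_hz_hw_h(u)=\sum_cr_c\,w_{h_0+c}(\lfloor u/R\rfloor)\,\widehat f_c(u\bmod R).
$$

By (8), this has modulus at most $\sqrt N\,(1+C\sqrt{\ln m/m})$. At least $(1-2/m)(1-\varepsilon/2)N$ coefficients are nonzero. Both claims follow when $m_0$ is large. ∎

**Proof of the theorem.** After sorting, normalizing and absorbing signs, $x$ is a nonnegative, nonincreasing unit vector with $x_0\le\kappa$. Fix $\varepsilon\in(0,1)$ and take $\kappa\le\min(\varepsilon^4,1/(4N_0))$.

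**Runs.** For each level $\alpha=\kappa(1+\varepsilon)^{-l}$, $l\ge0$, the indices with $\alpha\le x_k<(1+\varepsilon)\alpha$ form an interval. Let $L$ be the power of two with $\alpha^{-1/2}\le L<2\alpha^{-1/2}$, and put

$$
N=\lceil(\alpha L)^{-2}\rceil\ge1/(4\alpha)\ge N_0 .
$$

Cut the interval into *runs* of length $LN$, each starting at a multiple of $L$. Fewer than $2LN$ indices remain, and their energy is at most $16\sqrt\alpha$. Summed over all levels, the remaining energy is at most $C\sqrt\kappa/\varepsilon\le C\varepsilon$.

**Disjoint output sets.** Each run has energy at least $LN\alpha^2\ge1/L$. Hence $\sum_{\rm runs}1/L\le1$. By Kraft's inequality, applied to binary digits read from the lowest one, we can assign to the runs pairwise disjoint residue classes $u\equiv v\pmod L$.

Write the indices of a run as $Lh+k$, where $0\le k<L$ and $h$ ranges over $N$ consecutive integers. Take $z_h$ from Lemma 5, and set

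$$
y_{Lh+k}=\frac{\alpha}{x_{Lh+k}}\,z_h\,w_k(v).
$$

Set $y=0$ outside the runs. The contribution of a run to $\sum_ky_kx_kw_k(u)$ is

$$
\alpha L\;\mathbf 1[u\equiv v\ (\mathrm{mod}\ L)]\sum_hz_hw_h(\lfloor u/L\rfloor).
$$

Its modulus is at most $(1+\varepsilon)\alpha L\sqrt N\le(1+\varepsilon)\sqrt{1+4\kappa}$. The contributions have disjoint supports, so their sum obeys the same bound.

**Rounding.** Where $z_h\ne0$, we have $1-|y_k|\le\varepsilon$. The entries with $z_h=0$ carry at most a fraction $4\varepsilon$ of the energy of their run. The defect of $y$ is therefore at most $C\varepsilon$. Lemma 3 gives signs with peak at most

$$
(1+\varepsilon)\sqrt{1+4\kappa}+C\varepsilon^{1/3}.
$$

Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### B.6 Proof of Theorem 4

**Sorted rotation.** If $\mu=0$, independent signs suffice. Otherwise apply Theorem 1 to the single pattern $\mu\Lambda^{-1}$, with $p_1=1$, $\beta=2$ and $\delta=1/2$. Repeat until the bound on that pattern holds. This conditioning at most doubles the expectation of any nonnegative quantity.

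Put $\nu_k^2=\mu_k^2+\sigma_k^2\ln2d$. The triangle inequality and the two parts of Theorem 1 give

$$
\mathbb E_D\,\mathcal E\le C\Big(\sum_k\omega_k^2\lambda_k^2\Big)\Big(\sum_k\frac{\nu_k^2}{\lambda_k^2}\Big)
=C\Big(\sum_k\omega_k\nu_k\Big)^2\le C\big(a+b\sqrt{\ln2d}\big)^2 .
$$

**Learned rotation.** Since $M(x,Q)\ge\|x\|_2$, Cauchy–Schwarz gives $\mathcal E\ge a^2+b^2$. It remains to prove $\mathcal E\ge cb^2\ln r$ for large $r$.

Let $\Sigma$ be the covariance of $g\Lambda^{-1}$, and let $m=\lfloor r/2\rfloor$. Form $\Sigma'$ by lowering the $m$ largest eigenvalues of $\Sigma$ to the $m$-th largest. With $\tau=\operatorname{tr}\Sigma'$, we have $\|\Sigma'\|_2\le\tau/m$.

The matrix $\Sigma-\Sigma'$ has rank at most $m$ and lies between $0$ and $\Sigma$. Multiply it on both sides by $\operatorname{diag}(\lambda_k\sqrt{\omega_k/\sigma_k})$, which turns $\Sigma$ into $\Sigma_*$, and take traces. Writing $\sigma_k'^2=\lambda_k^2\Sigma'_{kk}\le\sigma_k^2$ and using $\operatorname{tr}\Sigma_*=b$, we get

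$$
\sum_k(\sigma_k^2-\sigma_k'^2)\frac{\omega_k}{\sigma_k}\le m\|\Sigma_*\|_2\le\frac b2 .
$$

Thus $\sum_k\sigma'_k\omega_k\ge b/2$. Cauchy–Schwarz gives

$$
\tau\,\|W\Lambda\|_F^2\ge b^2/4. \tag{10}
$$

Let $z$ be a centered Gaussian vector with covariance $\Gamma=Q^\top\Sigma'Q$. The coordinates with $\Gamma_{jj}\ge\tau/(2d)$ have total variance at least $\tau/2$. Among them, repeatedly select a coordinate $j$ and delete all those whose correlation with it is at least $1/2$ in absolute value.

Since $\sum_i\Gamma_{ij}^2\le\|\Gamma\|_2\Gamma_{jj}$, each selection deletes total variance at most $4\tau/m$. We therefore select at least $m/8$ coordinates, with pairwise correlations below $1/2$. Sudakov's inequality, applied to their normalized versions, yields $d\,\mathbb E\|z\|_\infty^2\ge c\tau\ln m$.

The vector $x\Lambda^{-1}Q$ is distributed as $z$ plus an independent vector. By convexity and the symmetry of $z$, adding that vector cannot decrease $\mathbb E\|z\|_\infty^2$. Combining this with (10) proves the bound.

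**Unsorted rotation.** Let $S=\{1,2,4,\dots,d/2\}$, so that $|S|=n$. Take $\mu=\mathbf 1_S$ and $g\sim N(0,I/d)$. Let $W$ be diagonal, with entries $1$ on $S$ and $d^{-1/2}$ elsewhere. Then $a=n$, $1\le b\le3$ and $r=b\sqrt d$. The sorted bound is $O(n^2)$.

The set $S$ is linearly independent in $\mathbb F_2^n$. Jensen's inequality, Proposition 1 and Hölder's inequality give, for every $\Lambda$ and $D$,

$$
\mathcal E(\Lambda,DH)\ge\Big(\sum_{k\in S}\lambda_k^2\Big)\Big(\sum_{k\in S}\lambda_k^{-1}\Big)^2\ge n^3 .
$$

Since $n=\log_2d$, the claim follows. ∎
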